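# Modified Simulated Annealing in Compound Gauss Markov Random Fields: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified simulated annealing (MSA) algorithm of Molina, Katsaggelos, Mateos, Hermoso and Segall restores blurred images by updating a line process and then all the pixels at once. Their main theorem asserts that its law converges to a distribution over local maximum *a posteriori* (MAP) solutions. We show that this assertion is false as stated, and we give a short, self-contained proof of a corrected version. We keep their setting: $|\phi|<1/4$, a normalized blur, and one temperature per sweep, tending to zero and bounded below by $C_T/\log(1+k)$ for a suitable constant $C_T$. The law then forgets the starting configuration and is asymptotic to distributions over the local MAP solutions. The weights of these distributions may oscillate, as we show with a non-monotone schedule. Whether they converge for every decreasing schedule, when the line penalty is positive, remains open.

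**Keywords:** Image restoration, Compound Gauss-Markov Random Fields, Simulated Annealing, Weak ergodicity.

## 1 Introduction

Recovering an image from a blurred and noisy observation requires a prior model, and a model that preserves edges usually gives a non-convex energy. Geman and Geman [2] represented edges by a line process and minimized the energy by simulated annealing. Jeng and Woods [3] treated continuous gray levels without blurring. To handle severe blurring, Molina et al. [1] introduced the MSA algorithm, whose convergence is the subject of their Theorem 2.

The proof in [1] verifies a criterion from [3], using a Liapunov function and a Gaussian tail lemma. It yields asymptotic stability: the laws obtained from two starting configurations approach each other. The existence of a limit and its location on the local MAP solutions are then inferred without further argument. Asymptotic stability alone implies neither. The distinction is that between weak and strong ergodicity, studied for annealing by Anily and Federgruen [4].

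In this paper we obtain asymptotic stability from one inequality between Gaussian densities, with no external criterion. We then prove the concentration on local MAP solutions. The remaining assertion, that a single limit always exists, we do not prove: we give a counterexample to it.

Our stability argument is Doeblin's minorization method; Douc, Moulines and Rosenthal [5] give general results of this kind for inhomogeneous chains. The line process is eliminated from the energy as in Blake and Zisserman [6]. That noise drives a descent method away from spurious critical points is a known idea (see Pemantle [7] and, for non-smooth energies, Schechtman [8]). The counterexample compares exit probabilities in the manner of Freidlin and Wentzell [9]. No theorem from these works is used.

Sect. 2 fixes the notation. Sect. 3 describes the algorithm and states the corrected theorem. Sect. 4 contains the counterexample, and Sect. 5 the conclusions. The theorem is proved in the Appendix, which does not depend on Sect. 4.

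## 2 Notation and Model

### 2.1 Posterior Energy

Images are vectors $f\in\mathbb R^p$ on a toroidal lattice with four neighbors per pixel. There are $m$ line sites $e=[i,j]$, and a line process is a vector $l\in\{0,1\}^m$. Let $d_e$ be the vector such that $d_e\cdot f=f(i)-f(j)$. Given the observation $g$, the posterior density is proportional to $e^{-U}$, where

$$
U(f,l)=\frac{|g-Df|^2}{2\sigma_n^2}+\frac1{2\sigma_w^2}\Big\{\sum_e\big[\phi\,(d_e\cdot f)^2(1-l_e)+\beta l_e\big]+(1-4\phi)|f|^2\Big\}.
$$

We assume $|\phi|<1/4$ and $\|D\|\le1$ in the Euclidean operator norm. The second condition holds for a nonnegative blur whose coefficients add up to one, and it is used tacitly in Lemma 7 of [1].

Put $\rho=\sigma_n^2/(\sigma_n^2+\sigma_w^2)$ and $\tau=\rho\sigma_w^2$. Let $H_l$ be the Hessian of $U(\cdot,l)$, and let $L_l=\sum_e(1-l_e)d_ed_e^{T}$. Then

$$
M_l:=I-\tau H_l=\rho\phi(4I-L_l)+(1-\rho)(I-D^TD).
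$$

Since $0\le L_l\le8I$, we have

$$
\|M_l\|\le r:=4|\phi|\rho+1-\rho<1,\qquad \frac{1-r}{\tau}I\le H_l\le\frac2\tau I. \tag{1}
$$

Thus $U(\cdot,l)$ has a unique minimizer $z_l$. It satisfies $z_l=M_lz_l+b$, with $b=(1-\rho)D^Tg$.

### 2.2 Local MAP Solutions

Define

$$
V(f)=\min_lU(f,l),\qquad \Delta(f,l)=U(f,l)-V(f),\qquad \mathcal L(f)=\{l:\Delta(f,l)=0\},
$$

and let $X$ be the set of local minimizers of $V$. Near any point $x$, the function $V$ is the minimum of the quadratics $U(\cdot,l)$, $l\in\mathcal L(x)$, all of which equal $V(x)$ at $x$. Hence

$$
x\in X\iff z_l=x\ \text{ for every } l\in\mathcal L(x). \tag{2}
$$

The *local MAP solutions* are the elements of

$$
S=\{(x,l):x\in X,\ l\in\mathcal L(x)\}.
$$

This set is finite by (2), and it contains the global MAP solutions. Each element maximizes the posterior in $f$ given $l$ and in $l$ given $f$, which is the property required in [1].

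## 3 The Modified Algorithm and Its Limiting Behavior

Let $\Sigma_l=\tau(I+\operatorname{diag}M_l)$. By (1), $0<\Sigma_l\le2\tau I$. As in Eq. (20) and the Appendix of [1], sweep $k$ uses a single temperature $T_k$.

**Algorithm 1 (MSA).** *Start from any $(f_0,l_0)$. For $k=1,2,\dots$:*

1. *Draw $l_k$ from the distribution $q_{T_k}(\cdot\mid f_{k-1})$, where $q_T(l\mid f)\propto e^{-\Delta(f,l)/T}$.*
2. *Draw $\zeta_k\sim\mathcal N(0,\Sigma_{l_k})$ and set $f_k=M_{l_k}f_{k-1}+b+\sqrt{T_k}\,\zeta_k$.*

This is Algorithm 2 of [1] in vector form. The line sites are independent given $f$, so step 1 is a sweep of their Eqs. (9)–(10). The mean in step 2 is their Eq. (16). Their weight $\omega(i)$ is $M_l(i,i)$, so their variance (19) is $(1-\omega(i)^2)/H_l(i,i)=\tau(1+\omega(i))$.

The normalizing constant of $q_T$ lies between $1$ and $2^m$. Therefore

$$
2^{-m}e^{-\Delta(f,l)/T}\le q_T(l\mid f)\le e^{-\Delta(f,l)/T}. \tag{3}
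$$

**Theorem 1.** *Let $\|D\|\le1$. There is a constant $C_T>0$, depending only on the model and on $g$, with the following property. Suppose that*

1. *$|\phi|<1/4$,*
2. *$T_k\to0$,*
3. *$T_k\ge C_T/\log(1+k)$.*

*Then, as $k\to\infty$:*

*(a) the total variation distance between the laws of $(f_k,l_k)$ for any two starting configurations tends to zero;*

*(b) for every starting configuration, the distance from $(f_k,l_k)$ to $S$ tends to zero in probability;*

*(c) there are probability distributions $\pi_k$ on $S$, independent of the starting configuration, such that for every bounded continuous function $h$,*

$$
\mathbb E\,h(f_k,l_k)-\sum_{s\in S}h(s)\pi_k(s)\to0 .
$$

Part (a) is what the Appendix of [1] establishes. Theorem 2 of [1] is part (c) with one distribution $p_0$ in place of the sequence $\pi_k$. That conclusion holds exactly when $\pi_k$ converges, for instance when $S$ has one element. In general, every sequence of times has a subsequence along which the law converges, for all starting configurations, to one distribution on $S$.

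## 4 Instability of the Limiting Weights

The following result shows that $\pi_k$ cannot be replaced by a fixed distribution under the hypotheses of Theorem 1, whatever the constant $C_T$.

**Proposition 2.** *On any toroidal lattice with sides at least 3, there is a model with $D=I$, $0<\phi<1/4$ and $\beta>0$ that has the following property. For every $C>0$ there is a schedule with $T_k\to0$ and $T_k\ge C/\log(1+k)$ for which the law of $f_k$, started at $f_0=0$, does not converge weakly.*

*Proof.* We construct two local MAP solutions, such that isolated hot sweeps favor one and pairs of hot sweeps favor the other.

**Step 1: The model.** Take $\sigma_w^2=3/5$, $\sigma_n^2=3$, $\phi=6/25$ and $\beta=441\phi$. Then $\tau=1/2$, $M_l=(4I-L_l)/5$ and $b=g/6$. A site $e$ prefers $l_e=1$ if $|d_e\cdot f|>21$ and $l_e=0$ if $|d_e\cdot f|<21$. The other value raises $U$ by $|(d_e\cdot f)^2-441|/5$.

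Fix a site $e=[i,j]$ and write $y=d_e\cdot f$. Choose $g^*\perp d_e$ such that

$$
d_{e'}\cdot(I-M_l)^{-1}g^*\ne0\qquad\text{for all } l \text{ and all } e'\ne e .
$$

This is possible because none of these finitely many functionals vanishes on all of $d_e^\perp$. Otherwise $d_{e'}$ would be proportional to $(I+L_l)d_e$, which is nonzero at both $i$ and $j$. Put $g=g^\circ+\lambda g^*$, where $d_e\cdot g^\circ=39.6$.

Call $l$ *isolating* if $l_{e'}=1$ for all $e'\neq e$. A sweep with isolating $l$ changes $y$ to

$$
y'=\begin{cases}0.4\,y+6.6+\sqrt{1.6T}\,\xi,& l_e=0,\\ 0.8\,y+6.6+\sqrt{1.8T}\,\xi,& l_e=1,\end{cases}\qquad \xi\sim\mathcal N(0,1). \tag{4}
$$

For large $\lambda$ we have $|d_{e'}\cdot z_l|>21$ for all $l$ and all $e'\neq e$. By (2) and (4), $X$ then consists of two images, $x^0$ with $y=11$ and $x^1$ with $y=33$.

Let $B$ be the closed ball of radius $R$ about $5\lambda g^*/6$. For isolating $l$, the map $f\mapsto M_lf+b$ sends $B$ into the concentric ball of radius $0.8R+|g^\circ|/6$. Take $R$ large, and then $\lambda$ so large that $\Delta\ge100$ on $B$ for non-isolating $l$. Then $X\subset B$, and a sweep started in $B$ is isolating and ends in $B$ except with probability $O(e^{-100/T})$. Put $B^0=B\cap\{y<21\}$ and $B^1=B\cap\{y>21\}$.

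**Step 2: Heating.** Let $P_J^s$ be the law of the image after $J$ sweeps at temperature $T$ from $x^s$. For small $T$,

$$
\begin{aligned}
P_1^0(B^1)&>e^{-32/T},& 1-P_1^1(B^1)&<e^{-39/T},\\
P_2^1(B^0)&>e^{-25/T},& 1-P_2^0(B^0)&<e^{-26/T}.
\end{aligned} \tag{5}
$$

To check this, say that an event has *cost* $c$ if its probability is $e^{-(c+o(1))/T}$. A Gaussian deviation $u$ with variance $vT$ costs $u^2/(2v)$, and the preferred value of $l_e$ costs nothing.

- *One sweep from $x^0$.* Passing 21 with $l_e=0$ costs $10^2/3.2=31.25$.
- *One sweep from $x^1$.* Reaching 21 with $l_e=1$ costs $12^2/3.6=40$. Choosing $l_e=0$ costs $129.6$.
- *Two sweeps from $x^1$.* Moving near 27 and then below 21 costs arbitrarily close to $(6^2+7.2^2)/3.6=24.4$.
- *Two sweeps from $x^0$.* Choosing $l_e=1$ in the first sweep costs $64$. Choosing it only in the second costs
$$\min_y\Big\{\frac{(y-11)^2}{3.2}+\frac{(441-y^2)^+}{5}\Big\}=31.25,$$
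since this function decreases up to $y=21$ and increases afterwards. If $l_e=0$ both times, the accumulated noise in (4) has variance $1.856T$, and reaching 21 costs $100/3.712>26.9$.

Fix such a $T$. By continuity, (5) holds with a uniform margin for starting images within some small distance $\eta\le 1$ of $x^s$.

**Step 3: Quenching.** A *quench* is a run of $\lceil1/\varepsilon\rceil$ sweeps at temperature $\varepsilon$. Fix $0<\delta\le1$ and start a sweep in $B^s\cap\{|y-21|\ge\delta\}$. Except with probability $O(\varepsilon^2)$, the sweep is isolating and, if $y>0$, it uses the preferred $l_e$. The mean of $y'$ in (4) is then at most 15 if $s=0$, and at least 23.4 if $s=1$.

Each sweep therefore leaves this set with probability $O(\varepsilon^2)$, and the whole quench does so with probability $O(\varepsilon)$. By Lemma 4 of the Appendix, the quench ends within $\eta$ of $x^s$ with probability tending uniformly to one as $\varepsilon\to0$.

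A *round* is $J$ sweeps at temperature $T$ followed by a quench. Its *target* is the $\eta$-ball about $x^1$ if $J=1$, and about $x^0$ if $J=2$. Let $\alpha$ and $\alpha'$ be the first and second bounds in the corresponding row of (5), so that $\alpha'/\alpha\le e^{-1/T}$.

After heating, $y$ has a bounded density, so the strip $|y-21|<\delta$ is negligible for small $\delta$. Hence, for small $\varepsilon$, a round goes from the other $\eta$-ball to the target with probability at least $\alpha$, and leaves the target with probability at most $\alpha'$.

By (6) below, $\mathbb EV(f_k)$ is bounded uniformly over all schedules with temperatures at most $\max\{1,C/\log2\}$. By Lemma 4, we may therefore also require every quench to end outside both balls with probability at most $\alpha'$. The probability $w$ of being outside the target then changes in one round to

$$
w'\le w-\alpha(w-\alpha')+\alpha'\le(1-\alpha)w+2\alpha' .
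$$

After one quench and $n$ rounds, $w\le(1-\alpha)^n+2e^{-1/T}$. This is less than $1/4$ for small $T$ and large $n$.

**Step 4: The schedule.** For each small $T$ and each $s\in\{0,1\}$, we have built a finite block of temperatures in $(0,T]$. It ends within distance 1 of $x^s$ with probability greater than $3/4$, for any preceding temperatures that obey the above bound.

Concatenate such blocks with $T\to0$ and $s$ alternating. Before each block, insert sweeps at temperature $C/\log(1+k)$ until this quantity is below all the temperatures of the block. The resulting schedule meets both conditions, and the law of $d_e\cdot f_k$ does not converge weakly. $\square$

**Remark.** In the degenerate case $\beta=0$, convergence can fail even for a non-increasing schedule. Take $g=0$ and $\phi>0$. Use long constant stretches at temperatures $\theta_n$, with $\theta_{n+1}/\theta_n\to0$. We have

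$$
\mathbb P(l_{k,e}=0)=\mathbb E\Big[\big(1+e^{\phi(d_e\cdot f_{k-1})^2/(2\sigma_w^2T_k)}\big)^{-1}\Big].
$$

At the end of a long stretch, (6) gives $\mathbb E|f_{k-1}|^2=O(\theta_n)$, so this probability is bounded below. At the first sweep of the next stretch, $d_e\cdot f_{k-1}$ has density $O(\theta_n^{-1/2})$, so the probability is $O(\sqrt{\theta_{n+1}/\theta_n})$.

## 5 Conclusions

Under the hypotheses of [1], the MSA algorithm forgets its starting configuration and concentrates on the local MAP solutions. Both facts have elementary proofs. Those hypotheses do not force the probabilities of the individual solutions to converge. Whether they converge for $\beta>0$ and every decreasing schedule, including $T_k=C_T/\log(1+k)$, is settled neither here nor in [1].

## Appendix: Proof of Theorem 1

Iterating Algorithm 1 and using (1), we obtain

$$
|f_k|\le r^k|f_0|+\frac{|b|}{1-r}+Z_k,\qquad (\mathbb EZ_k^2)^{1/2}\le\sqrt{2\tau p}\,\sum_{j=1}^kr^{k-j}\sqrt{T_j}, \tag{6}
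$$

where $Z_k=\sum_{j\le k}r^{k-j}\sqrt{T_j}\,|\zeta_j|$. If $T_k\to0$, the last bound in (6) tends to zero. Thus $\mathbb P(|f_k|>R)\to0$ for $R=1+|b|/(1-r)$. Also, $\mathbb EV(f_k)$ is bounded, because $V$ is bounded below and grows at most quadratically.

**Step 1: Show (a).** Let the index $0$ denote the empty line process, and set

$$
C_T=1+\max_{|f|\le R}\big\{\Delta(f,0)+|\Sigma_0^{-1/2}M_0f|^2\big\}.
$$

Write $n(u;\mu,\Sigma)$ for the Gaussian density. For $|f|\le R$, the density of the next image is at least

$$
q_T(0\mid f)\,n(u;M_0f+b,T\Sigma_0)\ \ge\ 2^{-m-p/2}e^{-C_T/T}\,n(u;b,T\Sigma_0/2),
$$

by (3) and the inequality $|v-w|^2\le2|v|^2+2|w|^2$. Hence, from every point of the ball $|f|\le R$, the transition law of sweep $k$ dominates $a_k\gamma_k$. Here $\gamma_k$ is a probability distribution independent of $f$, and $a_k=2^{-m-p/2}/(1+k)$.

Let $\mu_k$ and $\nu_k$ be the laws of $f_k$ for two starting configurations. Put $v_k=\sup_A|\mu_k(A)-\nu_k(A)|$, and let $\delta_k\to0$ be the larger of their masses outside the ball.

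The positive and negative parts of $\mu_{k-1}-\nu_{k-1}$ have mass $v_{k-1}$, and are dominated by $\mu_{k-1}$ and $\nu_{k-1}$ respectively. Each therefore has mass at least $v_{k-1}-\delta_{k-1}$ in the ball. After the sweep, both dominate $a_k(v_{k-1}-\delta_{k-1})^+\gamma_k$, and this common part cancels:

$$
v_k\le v_{k-1}-a_k(v_{k-1}-\delta_{k-1})^+ .
$$

So $v_k$ is non-increasing, and its limit is zero because $\sum a_k=\infty$. The pair $(f_k,l_k)$ is drawn from $f_{k-1}$ by the same rule in both chains, which proves (a).

**Step 2: Estimate one sweep.** Take $\eta>0$ so small that, for each $x\in X$ and $l\notin\mathcal L(x)$, the function $\Delta(\cdot,l)$ is positive on the closed $\eta$-ball about $x$. Let $N$ be the union of the open $\eta$-balls about the points of $X$. Denote by $(f',l)$ the result of one sweep from $f$ at temperature $T$.

**Lemma 3.** *There is a constant $c$ such that, for every $K>0$, the following hold when $T$ is small enough.*

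*(i) If $x\in X$ and $|f-x|<\eta$, then $l\in\mathcal L(x)$ and $|f'-x|<\eta$ with probability at least $1-cT^2$.*

*(ii) For every $f$, $\ \mathbb EV(f')\le V(f)+cT-KT\,\mathbf 1\{f\notin N\}$.*

*Proof.* (i) By (3), the probability that $l\notin\mathcal L(x)$ is exponentially small in $1/T$. If $l\in\mathcal L(x)$, then $z_l=x$ by (2), so $|f'-x|\le r\eta+\sqrt T|\zeta|$. Now apply Markov's inequality to $|\zeta|^4$.

(ii) We have $f'-z_l=M_l(f-z_l)+\sqrt T\zeta$. With $\kappa=(1-r)(1-r^2)/(2\tau)$, it follows from (1) that

$$
\begin{aligned}
U(f,l)-\mathbb E[U(f',l)\mid l]&=\tfrac12(f-z_l)^TH_l(I-M_l^2)(f-z_l)-\tfrac T2\operatorname{tr}(H_l\Sigma_l)\\
&\ge\kappa|f-z_l|^2-2pT .
\end{aligned}
$$

Also $\mathbb E\Delta(f,l)\le2^mT$, by (3) and $te^{-t/T}\le T$. Since $V=U-\Delta$,

$$
V(f)-\mathbb EV(f')\ge-(2^m+2p)T+\sum_lq_T(l\mid f)\,G(f,l),
$$

where

$$
G(f,l)=\kappa|f-z_l|^2+\mathbb E[\Delta(f',l)\mid l]\ge0 .
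$$

Every $l\in\mathcal L(f)$ has probability at least $2^{-m}$. It therefore suffices to show that $G(f,l)/T\to\infty$ as $T\to0$, uniformly over $f\notin N$ and $l\in\mathcal L(f)$.

Suppose not. Then $G(f,l)=O(T)$ along a sequence of pairs $(T,f)$ with $T\to0$, $f\notin N$ and one fixed $l\in\mathcal L(f)$. This forces $f=z_l+O(\sqrt T)$. Passing to the limit gives $z_l\notin X$ and $l\in\mathcal L(z_l)$. By (2), there is $l'\in\mathcal L(z_l)$ with $v=\nabla_fU(z_l,l')\ne0$.

Given $l$, write $f'=z_l+\sqrt T\,w$, where $w$ is Gaussian with covariance $\Sigma_l$ and bounded mean. Expanding the two quadratics at $z_l$ gives

$$
\Delta(f',l)\ge\big(U(f',l)-U(f',l')\big)^+\ge\sqrt T\,(-v\cdot w)^+-T|w|^2/\tau .
$$

The variable $v\cdot w$ has fixed positive variance and bounded mean, so $\mathbb E(-v\cdot w)^+$ is bounded away from zero. Thus $G(f,l)$ is at least of order $\sqrt T$, a contradiction. $\square$

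**Step 3: Show (b).** We add up the two estimates over a run of sweeps.

**Lemma 4.** *Given $\delta>0$ and $W<\infty$, there is $\varepsilon>0$ with the following property. Suppose a run of sweeps starts from an image with $\mathbb EV\le W$, and its temperatures are at most $\varepsilon$ and have sum in $[1,2]$. Then it ends in $N$ with probability at least $1-\delta$.*

*Proof.* Number the sweeps $1,\dots,n$ and put $u_i=\mathbb P(f_i\notin N)$. Fix $K$, and take $\varepsilon$ small enough for Lemma 3. By (i), $u_i\le u_{i-1}+cT_i^2$, so $u_i\ge u_n-2c\varepsilon$ for every $i\le n$. Summing (ii) gives

$$
\min V\le W+2c-K(u_n-2c\varepsilon)^+ .
$$

Hence $u_n\le2c\varepsilon+(W+2c-\min V)/K$. Choose first $K$ and then $\varepsilon$. $\square$

Since $T_k\to0$ and $\sum T_k=\infty$, every sufficiently large $k$ is the end of such a run. Therefore $\mathbb P(f_k\in N)\to1$. By Lemma 3(i), the pair $(f_{k+1},l_{k+1})$ lies within $\eta$ of $S$ with probability tending to one. As $\eta$ is arbitrarily small, (b) follows.

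**Step 4: Show (c).** Let $\Pi$ map each configuration to a nearest point of $S$, with a fixed rule for ties. Let $\pi_k$ be the law of $\Pi(f_k,l_k)$ for the starting configuration $(0,0)$. For any starting configuration, (b) gives

$$
\mathbb E\,h(f_k,l_k)-\mathbb E\,h(\Pi(f_k,l_k))\to0,
$$

and (a) gives

$$
\mathbb E\,h(\Pi(f_k,l_k))-\sum_{s\in S}h(s)\pi_k(s)\to0 .
$$

This proves (c). $\square$

The same conclusions hold at the intermediate times counted in [1]. During a sweep, the state consists of $f_{k-1}$ and entries taken from $l_{k-1}$ and $l_k$, and each $\mathcal L(x)$ is a product set over the line sites.
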